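# A DIRECT PROOF OF MIXED SYMMETRIC DUALITY IN NONDIFFERENTIABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong duality theorem of Yang, Teo and Yang for mixed symmetric dual programs with support functions. Under their assumptions (one Hessian block nonsingular, the other definite, and a nonzero slack in the second block), a primal optimum yields a dual feasible point of equal value. This point is dual optimal when weak duality holds. The proof uses differentiation along a line and one separation of convex sets, and needs no multiplier rule. Converse duality, with a necessary correction of sign in its hypothesis, follows by symmetry.

**Key Words:** Symmetric Duality; Strong Duality; Feasible Direction; Support Function

## 1. INTRODUCTION

The study of symmetric dual programs goes back to Dorn [4] in the quadratic case and to Dantzig, Eisenberg and Cottle [3] for convex-concave functions. A second type of pair, suited to generalized convexity, is due to Mond and Weir [8]. Mond and Schechter [7] added support functions to both types, and Chandra, Husain and Abha [2] combined the two differentiable types in one model. The pair of Yang, Teo and Yang [11] contains those of [2] and [7]. Second-order mixed pairs were later treated by Agarwal *et al.* [1].

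The main result of [11] is its strong duality theorem. Like the other proofs of such theorems known to us, the proof there starts from a multiplier rule. It invokes the nonsmooth Fritz John conditions of Schechter [10], which give fourteen relations involving six multipliers, subgradients and normal cones. It then identifies the multipliers and excludes the degenerate case.

We replace this by a single inequality, obtained by moving the optimal point along a line. Dual feasibility and equality of the values are both read off from that inequality. We use no optimality theorem, subdifferential calculus or implicit function theorem, and we handle the two blocks of variables together.

The tools are classical. Strictly inward directions are familiar from Zoutendijk [12] and Mangasarian and Fromovitz [6], and the cancellation in (9) below is the basic identity of the Legendre transformation. Our contribution is the choice of direction (7) and the resulting proof. The weak duality argument, included for completeness, is that of [11].

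## 2. PRELIMINARIES

Inequalities between vectors, including strict ones, are componentwise. For a nonempty compact convex set $C\subset\mathbb R^n$, put
$$s(x|C)=\max\{x^Tw: w\in C\}.$$
This function of $x$ is convex and positively homogeneous.

The only result we quote is strict separation [9, Corollary 11.4.2]: if $A,S\subset\mathbb R^n$ are disjoint nonempty closed convex sets and $A$ is compact, then some $x$ satisfies
$$\max_{\alpha\in A}x^T\alpha<\inf_{\beta\in S}x^T\beta .$$
When $S=\mathbb R^n_+$, finiteness of the infimum forces $x\ge0$, and the infimum is then $0$.

We write $\nabla_1,\nabla_2$ for the gradients in the first and second arguments, and $\nabla^2_{11},\nabla^2_{22}$ for the corresponding Hessians. The next two definitions, which come from Hanson and Mond [5], enter only through weak duality.

*Definition 1* — A functional $F(x,u;\cdot)$ is *sublinear* if it is subadditive and $F(x,u;\lambda a)=\lambda F(x,u;a)$ for $\lambda\ge0$. In particular,
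$$F(x,u;-a)\ge -F(x,u;a).\tag{1}$$

*Definition 2* — Let $F$ be sublinear. A differentiable function $\phi$ is *$F$-convex* at $u$ if
$$\phi(x)-\phi(u)\ge F(x,u;\nabla\phi(u))\quad\text{for all }x.$$
It is *$F$-pseudoconvex* at $u$ if $F(x,u;\nabla\phi(u))\ge0$ implies $\phi(x)\ge\phi(u)$. It is *$F$-concave* or *$F$-pseudoconcave* if $-\phi$ has the corresponding property.

## 3. MIXED TYPE SYMMETRIC DUALITY

Split $x,u,w\in\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $y,v,z\in\mathbb R^m=\mathbb R^{m_1}\times\mathbb R^{m_2}$ into blocks, indicated by superscripts. Let $f:\mathbb R^{n_1}\times\mathbb R^{m_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\times\mathbb R^{m_2}\to\mathbb R$ be twice differentiable. Let $C_i\subset\mathbb R^{n_i}$ and $D_i\subset\mathbb R^{m_i}$ be nonempty, compact and convex. Put $C=C_1\times C_2$ and $D=D_1\times D_2$, so that $s(x|C)=s(x^1|C_1)+s(x^2|C_2)$, and similarly for $D$. With the abbreviations
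$$k(x,y)=f(x^1,y^1)+g(x^2,y^2),\qquad p=\nabla_2k(x,y)-z,\qquad q=\nabla_1k(u,v)+w,$$
the programs of [11] take the following form.

**Primal Problem (MP).** Minimize
$$P(x,y,z)=k(x,y)+s(x|C)-(y^1)^T\nabla_2f(x^1,y^1)-(y^2)^Tz^2$$
subject to
$$p\le0,\qquad (y^2)^Tp^2\ge0,\qquad x\ge0,\qquad z\in D.\tag{2}$$

**Dual Problem (MD).** Maximize
$$Q(u,v,w)=k(u,v)-s(v|D)-(u^1)^T\nabla_1f(u^1,v^1)+(u^2)^Tw^2$$
subject to
$$q\ge0,\qquad (u^2)^Tq^2\le0,\qquad v\ge0,\qquad w\in C.\tag{3}$$

*Remark 1* — We have corrected some misprints of [11].

- Its constraint (8) reads $(u^1)^Tq^1\le0$, whereas its weak duality proof uses $(u^2)^Tq^2\le0$. The dual point constructed below satisfies both.
- In conditions (iii) and (iv) of Theorem 1, we order the arguments as the definitions require, and in (iv) we restore $g$ and the position of $z^2$. Pseudoconcavity is given its usual sign.
- In its Theorems 2 and 3, the feasibility assertions interchange $\bar z$ and $\bar w$. A sign in its Theorem 3 is discussed in Remark 2.

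**Theorem 1** — (Weak duality) *Let $(x,y,z)$ be feasible for (MP) and $(u,v,w)$ for (MD). Suppose that, for sublinear $F_1,F_2,G_1,G_2$,*

- *$f(\cdot,v^1)$ is $F_1$-convex at $u^1$ and $f(x^1,\cdot)$ is $F_2$-concave at $y^1$;*
- *$g(\cdot,v^2)+(\cdot)^Tw^2$ is $G_1$-pseudoconvex at $u^2$ and $g(x^2,\cdot)-(\cdot)^Tz^2$ is $G_2$-pseudoconcave at $y^2$.*

*Suppose also that*

(i) $F_1(x^1,u^1;\nabla_1f(u^1,v^1))+(u^1)^T\nabla_1f(u^1,v^1)+(x^1)^Tw^1\ge0$;

(ii) $G_1(x^2,u^2;q^2)+(u^2)^Tq^2\ge0$;

(iii) $F_2(v^1,y^1;\nabla_2f(x^1,y^1))+(y^1)^T\nabla_2f(x^1,y^1)-(v^1)^Tz^1\le0$;

(iv) $G_2(v^2,y^2;p^2)+(y^2)^Tp^2\le0$.

*Then $P(x,y,z)\ge Q(u,v,w)$. Hence, if these hypotheses hold for all feasible pairs, $\inf(MP)\ge\sup(MD)$.*

PROOF: By (ii) and (3), $G_1(x^2,u^2;q^2)\ge0$. The two convexity assumptions and (i) therefore give
$$f(x^1,v^1)+(x^1)^Tw^1\ge f(u^1,v^1)-(u^1)^T\nabla_1f(u^1,v^1),$$
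$$g(x^2,v^2)+(x^2)^Tw^2\ge g(u^2,v^2)+(u^2)^Tw^2 .$$
Their sum is
$$k(x,v)+x^Tw\ge Q+s(v|D).\tag{4}$$
By (1), (iv) and (2), $G_2(v^2,y^2;-p^2)\ge0$. The two concavity assumptions, with (1) and (iii), give
$$f(x^1,y^1)-(y^1)^T\nabla_2f(x^1,y^1)\ge f(x^1,v^1)-(v^1)^Tz^1,$$
$$g(x^2,y^2)-(y^2)^Tz^2\ge g(x^2,v^2)-(v^2)^Tz^2 .$$
Their sum is
$$P-s(x|C)\ge k(x,v)-v^Tz.\tag{5}$$
From (4) and (5), $P-Q\ge[s(x|C)-x^Tw]+[s(v|D)-v^Tz]\ge0$. □

**Theorem 2** — (Strong duality) *Let $(\bar x,\bar y,\bar z)$ be optimal for (MP). Assume that $\nabla^2_{22}f(\bar x^1,\bar y^1)$ is nonsingular, that $\nabla^2_{22}g(\bar x^2,\bar y^2)$ is positive or negative definite, and that $\nabla_2g(\bar x^2,\bar y^2)\ne\bar z^2$. Then there is $\bar w$ such that $(\bar x,\bar y,\bar w)$ is feasible for (MD) and*
$$P(\bar x,\bar y,\bar z)=Q(\bar x,\bar y,\bar w).$$
*If weak duality holds, in particular if the hypotheses of Theorem 1 hold for all feasible pairs, then $(\bar x,\bar y,\bar w)$ is optimal for (MD).*

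PROOF: Write
$$P=W+h+s(x|C),\qquad\text{where}\quad W=k-y^T\nabla_2k,\quad h=(y^2)^Tp^2 .$$
Let $a,b,H,\bar p,\bar h$ be the values of $\nabla_1k,\nabla_2k,\nabla^2_{22}k,p,h$ at the optimal point, and put $e=(0,\bar p^2)\in\mathbb R^m$. Thus $\bar p=b-\bar z\le0$ and $\bar h=\bar y^Te\ge0$.

By hypothesis, the block diagonal matrix $H$ is invertible and $e^TH^{-1}e\ne0$. Hence the system
$$H\eta-\tau e=c,\qquad e^T\eta=\gamma\tag{6}$$
has a solution $(\eta,\tau)\in\mathbb R^m\times\mathbb R$ for every $(c,\gamma)$: substitute $\eta=H^{-1}(c+\tau e)$ in the second equation and solve for $\tau$.

*A feasible segment.* Fix $x\ge0$, $z\in D$, a vector $r<0$ in $\mathbb R^m$, and $\varepsilon>0$. Consider the line
$$(x_t,y_t,z_t)=(\bar x,\bar y,\bar z)+t\,(x-\bar x,\ \eta,\ z-\bar z),$$
and let a dot denote the derivative along it at $t=0$. Since $\dot p$ is $H\eta$ plus a vector independent of $\eta$, (6) lets us choose $\eta$ and $\tau$ so that
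$$\dot p=r-\bar p+\tau e,\qquad e^T\eta=\varepsilon-(\bar y^2)^T(r^2-\bar p^2).\tag{7}$$
The product rule then gives
$$\dot h=e^T\eta+(\bar y^2)^T\dot p^2=\varepsilon+\tau\bar h.\tag{8}$$
The values of $p$ and $h$ on the line are therefore
$$p_t=\big((1-t)\bar p^1,\ (1-t+t\tau)\bar p^2\big)+t\,(r+o(1)),\qquad h_t=(1+t\tau)\bar h+t\,(\varepsilon+o(1)).$$
For small $t>0$ it follows that $p_t<0$ and $h_t>0$, while $x_t\ge0$ and $z_t\in D$ by convexity. These points are thus feasible for (MP).

*The inequality.* In the derivative of $W$ the two terms $b^T\eta$ cancel, leaving
$$\dot W=a^T(x-\bar x)-\bar y^T(\dot p+z-\bar z)=a^T(x-\bar x)-\bar y^T(r+z-b)-\tau\bar h.\tag{9}$$
Also $s(x_t|C)-s(\bar x|C)\le t\,[s(x|C)-s(\bar x|C)]$ for $0\le t\le1$. Optimality therefore requires
$$\dot W+\dot h+s(x|C)-s(\bar x|C)\ge0 .$$
The terms $\tau\bar h$ in (8) and (9) cancel. Letting $\varepsilon\to0$ and using continuity in $r$, we obtain
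$$a^Tx+s(x|C)-\bar y^Tr\ \ge\ a^T\bar x+s(\bar x|C)+\bar y^T(z-b)\qquad\text{for all }x\ge0,\ r\le0,\ z\in D.\tag{10}$$

*The dual point.* The left side of (10) is positively homogeneous in $(x,r)$ and bounded below, so it is nonnegative. Hence $\bar y\ge0$, and $a^Tx+s(x|C)\ge0$ for all $x\ge0$. The latter says that $a+C$ cannot be strictly separated from $\mathbb R^n_+$. So there is $\bar w\in C$ with $a+\bar w\ge0$.

Now put $x=0$ and $r=0$ in (10), and maximize over $z\in D$. The result can be written as
$$0\ge\bar x^T(a+\bar w)+\bar y^T(\bar z-b)+\big[s(\bar x|C)-\bar x^T\bar w\big]+\big[s(\bar y|D)-\bar y^T\bar z\big].$$
All four terms are nonnegative, so all vanish. The first two are sums of nonnegative products, so they vanish in each block. Thus $(\bar x,\bar y,\bar w)$ satisfies (3). Moreover $(\bar x^1)^Ta^1=-(\bar x^1)^T\bar w^1$ and $(\bar y^1)^Tb^1=(\bar y^1)^T\bar z^1$, whence
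$$P(\bar x,\bar y,\bar z)=k(\bar x,\bar y)+\bar x^T\bar w-\bar y^T\bar z=Q(\bar x,\bar y,\bar w).$$
Under weak duality, no feasible point of (MD) has a larger value. □

**Theorem 3** — (Converse duality) *Let $(\bar x,\bar y,\bar w)$ be optimal for (MD). Assume that $\nabla^2_{11}f(\bar x^1,\bar y^1)$ is nonsingular, that $\nabla^2_{11}g(\bar x^2,\bar y^2)$ is positive or negative definite, and that $\nabla_1g(\bar x^2,\bar y^2)+\bar w^2\ne0$. Then there is $\bar z$ such that $(\bar x,\bar y,\bar z)$ is feasible for (MP) and $P(\bar x,\bar y,\bar z)=Q(\bar x,\bar y,\bar w)$. If weak duality holds, this point is optimal for (MP).*

PROOF: Replace $k$ by $k^*(y,x)=-k(x,y)$ and interchange $C$ and $D$. The new primal problem, in the variables $(v,u,w)$, minimizes $-Q(u,v,w)$ subject to (3). The new dual problem, in the variables $(y,x,z)$, maximizes $-P(x,y,z)$ subject to (2). Apply Theorem 2 to this pair. □

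*Remark 2* — The nonvanishing hypothesis of Theorem 3 is printed in [11] as $\nabla_1g\ne\bar w^2$. With that sign the feasibility assertion fails. Take all blocks one-dimensional, $C_1=D_1=D_2=\{0\}$, $C_2=\{1\}$, and
$$f(\alpha,\beta)=\tfrac12(\alpha^2-\beta^2),\qquad g(\alpha,\beta)=-\alpha-\beta-\tfrac12(\alpha+1)^2 .$$
Then $Q\le0$ whenever $v\ge0$, with equality at the feasible point $\bar x=(0,-1)$, $\bar y=(0,0)$, $\bar w=(0,1)$. There $\nabla^2_{11}f=1$, $\nabla^2_{11}g=-1$ and $\nabla_1g=-1\ne\bar w^2$. But $\bar x$ violates the primal constraint $x\ge0$.

## 4. SPECIAL CASES

(i) For $C=\{0\}$ and $D=\{0\}$ we have the differentiable pair of Chandra, Husain and Abha [2]. Here (10) gives $a\ge0$ directly, so the separation theorem is not needed.

(ii) If the second block is absent, we have the Wolfe type pair of Mond and Schechter [7]. Then $e=0$ and $h\equiv0$. Take $\tau=\varepsilon=0$ and keep only the first equation in each of (6) and (7). The proof of Theorem 2 then gives a dual feasible point of equal value whenever $H$ is nonsingular. If the first block is absent, we have their Mond-Weir type pair, and the proof applies unchanged.

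(iii) The proof of Theorem 2 compares the optimal point only with nearby points, and it uses the three assumptions on $f$ and $g$ only to solve (6). A dual feasible point of equal value therefore exists at every *local* minimizer of (MP) at which the bordered Hessian
$$\begin{pmatrix}H&-e\\ e^T&0\end{pmatrix}$$
is nonsingular. This condition is strictly weaker than that of [11]. For example, omit the first block and take scalar variables, $g(x,y)=x-y$ and $C=D=\{0\}$. The origin is optimal, with $H=0$ and $e=-1$, so the bordered Hessian is nonsingular although $H$ is singular.
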